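\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,algorithm}

\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ball}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Rounds versus Bits: The Communication Cost of\\ Fiducial and Bayesian Inference for Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a data set is stored on $K$ computers, one would like to obtain the fiducial or posterior distribution of the whole data set from a few short messages. We determine how much communication this takes for models of Hellinger dimension $d$, with no assumption of smoothness, common support or asymptotic normality. After one pilot estimate is announced, $r$ rounds of communication and about
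\[
K^{1/\{(1+2/d)^r-1\}}
\]
bits per worker suffice to recover the distribution in total variation, whatever the sample size. For every $d$ we give a model in which no algorithm can improve on this number by more than a constant factor, for any $r$. For $d=2$ the model is the classical change point in Gaussian noise. In the worst case, therefore, embarrassingly parallel methods need $K^{d/2}$ bits per worker, and with short messages about $\log\log K/\log(1+2/d)$ rounds are necessary and sufficient. We also show that $O(\log\log n)$ rounds suffice when an adversary allocates $n$ observations to the workers, and that this order is optimal.

Keywords: change point, communication complexity, divide and conquer, generalized fiducial inference, non-regular models
\end{abstract}

\section{Introduction}
Size, privacy or computing cost often keep a data set in pieces on different machines. The usual response is to divide and conquer: each worker analyzes its own piece, and a main node combines the reports. If the aim is to quantify uncertainty, the object to be recovered is an entire distribution on the parameter space. When this distribution is nearly normal, a mean and a covariance matrix describe it. When it is not, it is unclear what the workers should send and how often they must be consulted.

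\citet{LHL} address this problem for generalized fiducial inference (GFI). Their Method~G avoids normal approximations. Workers evaluate their likelihoods at points proposed by other workers, and the samples are merged in pairs over $\log_2K$ stages. Their theory covers regular models with $K$ fixed, and they ask whether the subsets need to be random samples. Their method raises a basic question. How much exchange of information is really required, if one is not willing to rely on the shape of the likelihood?

In the Bayesian literature, one-round combination rules were proposed by \citet{NWX}, \citet{Scott} and \citet{SLD}. \citet{JLY} use gradients to build a surrogate posterior for smooth models, and fusion methods \citep{DPR,PJR} couple diffusions driven by the subset posteriors. These works do not determine the least possible communication. Among frequentist results, \citet{Shamir} and \citet{BGMNW} prove lower bounds that allow any amount of interaction, and \citet{BHO} derive such bounds from Fisher information. \citet{DF} and \citet{ACST} separate interactive from non-interactive methods in high dimensions. Closest to our work, \citet{SSG} find the optimal one-round error for strongly convex risks with Lipschitz gradients, using an estimator that spreads the workers over several resolutions. Round counts of order $\log\log$, obtained from geometric schedules like ours, are known for batched bandits \citep{PRCS,FHW} and for locally private hypothesis selection \citep{Gopi}.

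In this paper we answer the question, in the worst case over models of a given Hellinger dimension, for every number of rounds. The upper bound comes from an algorithm that, like Method~G, asks the workers only to evaluate their likelihoods. The lower bound holds for all algorithms, including those that return to the same data in every round. To our knowledge the trade-off is new even for point estimation of a single change point. We then remove the assumption that the subsets are random samples.

Section~\ref{sec:back} gives the background and the rules of communication. Section~\ref{sec:main} contains the algorithms and the results, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:conc} concludes. Formal assumptions and all proofs are in the appendix.

\section{Background}\label{sec:back}
\subsection{Generalized Fiducial Inference}
Worker $k$ holds a block $\bY_k$ with density $f_k(\by_k;\theta)$, $\theta\in\Theta$. The $K$ blocks are independent, and the true parameter is $\theta_0$. We wish to recover
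\begin{equation}\label{eq:R}
R(d\theta)\propto J(\by,\theta)\prod_{k=1}^Kf_k(\by_k;\theta)\,\Pi(d\theta),
\end{equation}
where $\Pi$ is a known, possibly improper, measure. With $J\equiv1$ this is a Bayesian posterior. The generalized fiducial distribution also has this form, with $J>0$ a Jacobian that is computed from the data generating equation and involves all the data \citep{HILL}.

Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. Our assumptions, (A1)--(A3) in the appendix, are stated through a distance $\rho$ on $\Theta$ that measures how well one worker can separate two parameters. If each block consists of $m$ i.i.d.\ observations from $P_\theta$, then $\rho(\theta,\theta')=\sqrt m\,h(P_\theta,P_{\theta'})$. The main assumption is that a ball of radius $S$ contains at most a constant times $(S/s)^d$ points that are more than $s$ apart. We then say that the model has \emph{Hellinger dimension} $d$. We write $\Ball(b,s)$ for the closed $\rho$-ball. An \emph{$s$-net} of a set is a maximal subset with pairwise distances greater than $s$.

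Following \citet{LHL}, we do not compute the Jacobian of the whole data set. Its effect is measured by any random variable $\omega\ge0$ such that
\begin{equation}\label{eq:omega}
|\log J(\bY,\theta)-\log J(\bY,\theta_0)|\le\omega\{1+\sqrt K\rho(\theta,\theta_0)\}\quad\text{for all }\theta .
\end{equation}
For posteriors and for location models we may take $\omega=0$. Section~\ref{sec:ex} gives conditions under which $\omega\to0$ in probability for other fiducial distributions.

\subsection{Protocols}
An \emph{$(r,B)$-protocol}, with $r\ge1$ and $B\ge1$, runs as follows. First, worker~1 may announce a \emph{pilot} message, which is not charged. Then, in each of $r$ rounds, all workers send binary strings simultaneously. A string may depend on the sender's data, on all earlier messages, and on public and private random numbers. Its length is determined by the earlier messages and the public random numbers. Each worker sends at most $B$ bits over all rounds. Finally the main node outputs a probability measure $\hat R$ on $\Theta$.

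Embarrassingly parallel methods have $r=1$ and no pilot. Our lower bound allows the pilot to be the entire block $\bY_1$. Our algorithm uses only one grid point, which takes $O(1+\log m)$ bits for i.i.d.\ blocks of size $m$. Throughout,
\begin{equation}\label{eq:gamma}
\alpha=\frac d{d+2},\qquad \gamma_r=\frac{\alpha^r}{1-\alpha^r}=\frac1{(1+2/d)^r-1}.
\end{equation}
The positive constants $c$ and $C$ may change from line to line. They depend only on the accuracy $\varepsilon$ and the constants in (A1)--(A3), and never on $K$, $r$, $B$ or the sample size.

\section{Distributed Data Problems}\label{sec:main}
\subsection{Combining Likelihoods near a Good Estimate}
Suppose first that a point $b$ within $O(K^{-1/2})$ of $\theta_0$ is available. For tuning constants $M_1,\eta,H$, let $U_b=\Ball(b,M_1/\sqrt K)$ and let $\cG_b$ be an $\eta/\sqrt K$-net of $U_b$. The size of $\cG_b$ is bounded by a constant. Let $a(\theta)$ be a point of $\cG_b$ nearest to $\theta$. For $a\in\cG_b$, worker $k$ computes
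\begin{equation}\label{eq:v}
v_{k,b}(a)=\min\Big\{H,\ \log\frac{\bar f_k}{f_k(\by_k;a)}\Big\},\qquad \bar f_k=\max_{a'\in\cG_b}f_k(\by_k;a'),
\end{equation}
with $v_{k,b}=0$ if $\bar f_k=0$. From approximations $\hat V_b(a)$ to $V_b(a)=\sum_kv_{k,b}(a)$, the main node forms
\begin{equation}\label{eq:Rhat}
\hat R_b(d\theta)\propto1\{\theta\in U_b\}\exp\{-\hat V_b(a(\theta))\}\,\Pi(d\theta).
\end{equation}

\begin{prop}\label{prop:patch}
Assume (A1)--(A3), and let $\varepsilon\in(0,1)$ and $D_1\ge1$. There are constants $M_1,\eta,H,c,C$, which may also depend on $D_1$, with the following property. For each fixed $b\in\Ball(\theta_0,D_1/\sqrt K)$ there is an event of probability at least $1-\varepsilon$ on which
\[
\omega\le c\quad\text{and}\quad\max_{a\in\cG_b}|\hat V_b(a)-V_b(a)|\le c\qquad\text{imply}\qquad\TV(\hat R_b,R)\le\varepsilon .
\]
Moreover $\sum_kE\,v_{k,b}(a)^2\le C$ for every $a\in\cG_b$.
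\end{prop}

Thus a bounded number of likelihood values per worker determines $R$, however rough the likelihood is. The cost lies in finding out where to evaluate them.

\subsection{A Multi-Round Algorithm}
One worker can locate $\theta_0$ to within a constant, and we need to reach $K^{-1/2}$. We do so with robust tests between the points of nets, in the manner of \citet{LeCam} and \citet{Birge}. As in \citet{SSG}, each comparison is given to only some of the workers. To pass from radius $w$ to radius $\delta$ in one round takes about $(w/\delta)^d$ tests, and each test needs about $\delta^{-2}$ workers. Equating $(w/\delta)^d\delta^{-2}$ to $KB$ in each of $r$ rounds leads to $B=K^{\gamma_r}$.

Here are the details. The constants $\eta_0,D,M,\xi$ are chosen in the proof, and $\kappa$ comes from (A1). Put $D_0=23/\sqrt\kappa$ and $\delta_j=2^{-j}/D_0$. Let $\cN_0$ be an $\eta_0$-net of $\Theta$, and let $\cN_j$ be a $\delta_j$-net of $\Theta$ for $j\ge1$. The \emph{children} of $b\in\cN_{j-1}$ are the points of $\cN_j\cap\Ball(b,3D\delta_j)$. A \emph{test} of level $j$ is a pair $\{a,a'\}$ of children of a common point with $\rho(a,a')\ge D_0\delta_j$. For such a test, worker $k$ computes
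\[
\psi_k(a,a')=\frac{f_k(\by_k;a)-f_k(\by_k;a')}{f_k(\by_k;a)+f_k(\by_k;a')},\qquad 0/0=0 .
\]
A number $x$ is sent as $Q(x)$, its unbiased random rounding to a neighboring point of the grid $\{0\}\cup\{\pm\xi K^{-1/2}(1+\xi)^l:l\ge0\}$. Roundings are independent, except that $Q(\psi_k(a',a))=-Q(\psi_k(a,a'))$. The point $a$ \emph{wins} the test if the sum of the reported values $Q(\psi_k(a,a'))$ is positive.

Let $j_*$ be the largest $j\ge1$ with $\delta_j\sqrt K\ge M$, or $0$ if there is none. For $i=0,\dots,r$ put
\begin{equation}\label{eq:sched}
\begin{aligned}
t_i&=j_*\gamma_r(\alpha^{-(r-i)}-1)+r-i,&\qquad \ell_i&=\min\{j_*,\lfloor t_i\rfloor\},\\
j_i&=j_*-\ell_i,& s_i&=\min\{K,\lceil K2^{r-i}4^{-\ell_i}\rceil\}.
\end{aligned}
\end{equation}
Then $0=j_0\le j_1\le\dots\le j_r=j_*$. The procedure is listed as Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Recovering $R$ in $r$ rounds}\label{alg:main}
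\begin{enumerate}
\item Worker 1 announces a maximizer $b_0$ of $f_1(\by_1;\cdot)$ over $\cN_0$.
\item For $i=1,\dots,r$:
\begin{enumerate}
\item The main node lists all tests of level at most $j_i$ among the descendants of $b_{j_{i-1}}$. It draws a new uniformly random ordering of the workers and runs through it cyclically, giving each test to the next $s_i$ workers.
\item Worker $k$ sends $Q(\psi_k(a,a'))$ for each of its tests. If $i=r$, it also sends $Q(v_{k,b}(a))$ for all $a\in\cG_b$ and all descendants $b$ of $b_{j_{r-1}}$ at level $j_*$. (A point counts as its own descendant.)
\item For $j=j_{i-1}+1,\dots,j_i$, the main node takes as $b_j$ a child of $b_{j-1}$ that wins all its tests against the other children. If there is none, it takes any child.
\end{enumerate}
\item With $b=b_{j_*}$ and $\hat V_b(a)=\sum_kQ(v_{k,b}(a))$, output $\hat R=\hat R_b$ from \eqref{eq:Rhat}.
\end{enumerate}
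\end{algorithm}

\begin{prop}\label{prop:upper}
Assume (A1)--(A3) and let $\varepsilon\in(0,1)$. The constants in Algorithm~\ref{alg:main} can be chosen so that, for all $K\ge16$ and $r\ge1$, it is an $(r,B)$-protocol with
\[
B\le C\,(K^{\gamma_r}+r)\log\log K
\qquad\text{and}\qquad
P\{\TV(\hat R,R)>\varepsilon\}\le\varepsilon+P(\omega>c).
\]
\end{prop}

No relation between $K$ and the sample size is required. Each worker may hold a single observation.

\subsection{Optimality}
We now show that no protocol can do with a smaller exponent. Let $\Theta=[0,1)$, let $\Pi$ be Lebesgue measure, and let $J\equiv1$. Each worker holds $m$ independent observations of a signal $\mu_\theta$ in standard Gaussian white noise, and $n=Km$. Write $[\theta]_j=2^{-j}\lfloor2^j\theta\rfloor$. We consider two families of signals.

\emph{The change point model} has $\mu_\theta=1_{[0,\theta)}\in L^2[0,1]$. One observation is a path
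\[
dX(t)=1\{t<\theta\}\,dt+dW(t),\qquad0\le t\le1 .
\]
Here $d=2$.

\emph{The tree model} is defined for any $d>0$. Let $e_x$ be orthonormal vectors indexed by the dyadic rationals $x$, and let
\[
\mu_\theta=\sum_{j\ge1:\ [\theta]_j>[\theta]_{j-1}}2^{-j/d}\,e_{[\theta]_j}.
\]

Both models satisfy (A1)--(A3) at every $\theta_0$, with constants that depend only on $d$. The following is our main result.

\begin{prop}\label{prop:lower}
Consider either model and let $\varepsilon\in(0,1)$. There are $c$ and $C$ such that the following hold for all $K,m,r,B$ and every $(r,B)$-protocol.
\begin{enumerate}
\item[(a)] If $\Psi=K^{\alpha^r}B^{-(1-\alpha^r)}\ge C$, then for some $\theta_0$,
\[
E_{\theta_0}\hat R\big\{\theta:|\theta-\theta_0|\le c(\Psi/n)^{d/2}\big\}\le\varepsilon .
\]
\item[(b)] If $B\le cK^{\gamma_r}$, then $E_{\theta_0}\TV(\hat R,R)\ge1-\varepsilon$ for some $\theta_0$.
\end{enumerate}
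\end{prop}

Taking $\hat R$ to be a point mass in (a) gives a lower bound for every distributed estimator. The whole data set locates $\theta_0$ to within $n^{-d/2}$, so a factor $\Psi^{d/2}$ is lost. Part (b) says that below the threshold the output is nearly singular with respect to $R$.

Fix $\varepsilon\le1/4$, and let $B^*(K,r)$ be the least $B$ for which an $(r,B)$-protocol has $P_{\theta_0}\{\TV(\hat R,R)>\varepsilon\}\le\varepsilon$ for all $\theta_0$. In both models, Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\begin{equation}\label{eq:main}
c\,K^{\gamma_r}\le B^*(K,r)\le C\,(K^{\gamma_r}+r)\log\log K ,
\end{equation}
uniformly in $m$ and $r$. So these models are essentially the hardest of their dimension. If each worker may send $(\log K)^q$ bits, for a fixed $q>0$, then solving \eqref{eq:main} for $r$ shows that the least sufficient number of rounds is
\begin{equation}\label{eq:rounds}
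\frac{\log\log K-\log\log\log K}{\log(1+2/d)}+O(1)\qquad\text{as }K\to\infty .
\end{equation}
This is exponentially smaller than the $\log_2K$ stages of pairwise merging.

The proof of Proposition~\ref{prop:lower} builds on the hide-and-seek principle of \citet{Shamir}: a short message says little about a typical one of many candidate locations. We show by induction that the first $i$ rounds reveal almost nothing about the binary digits of $\theta$ beyond a certain position. Two things complicate the induction. A worker's own block tells it something about where to look, and its earlier messages alter the conditional law of that block. The first is handled by a weighted chain rule for entropy, and the second by a maximal inequality for the likelihood ratio of the messages.

\subsection{Subsets That Are Not Random Samples}
Let $X_1,\dots,X_n$ be i.i.d.\ from $P_{\theta_0}$. Suppose that an adversary inspects them and then allocates them to any number of workers. A block may now be arbitrarily unrepresentative, so neither a pilot nor a test given to a few workers can be trusted. Instead we use sums over observations, which do not depend on the allocation.

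In this subsection $\rho$ is the Hellinger distance for one observation. In \eqref{eq:omega}, \eqref{eq:v}, \eqref{eq:Rhat} and the definitions of $U_b$, $\cG_b$ and $\psi$, each observation is treated as a block, so $n$ takes the place of $K$. Algorithm~\ref{alg:arb} compresses the many test statistics of a round into $p=\lceil d\rceil+1$ random linear combinations. This is a statistical use of the fact that generic projections preserve sets of low dimension \citep{SYC}. The constants $C_1,C_2,x_*$ are chosen in the proof. Put
\[
x_i=n^{\{1-1/(2C_2)\}^i},\qquad w_i=\sqrt{x_i/n},\qquad q_i=w_{i-1}/w_i=x_{i-1}^{1/(4C_2)},
\]
and let $i_*$ be the first $i\ge0$ with $x_i\le x_*$.

\begin{algorithm}[ht]
\caption{Recovering $R$ from an arbitrary allocation}\label{alg:arb}
\begin{enumerate}
\item Independently, each observation receives label $i\in\{1,\dots,i_*\}$ with probability $x_{i-1}^{-1/2}$, and otherwise no label. Let $b$ be any point of $\Theta$.
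\item For $i=1,\dots,i_*$:
\begin{enumerate}
\item Let $\phi(X)\in[-1,1]^N$ list $\psi(a,a')$ for all ordered pairs from a $w_i/18$-net of $\Ball(b,w_{i-1})$. Draw a public $p\times N$ matrix $\Gamma$ of independent standard normals. Skip this round if its Frobenius norm exceeds $\sqrt{pNq_i}$.
\item Each worker rounds the entries of $\Gamma\phi(X)$ to multiples of $1/n$, for each of its observations with label $i$. It sends their sum and their number. The main node computes the overall average $\bar S$.
\item Replace $b$ by the first point $\theta$ of a countable dense subset of $\Ball(b,w_{i-1})$ with $\|\Gamma E_\theta\phi-\bar S\|<q_i^{-C_1}w_i^2/10$, if there is one.
\end{enumerate}
\item Move $b$ to a nearest point of a fixed $n^{-1/2}$-net of $\Theta$. For each $a\in\cG_b$, each worker rounds the values \eqref{eq:v} of all its observations to multiples of $c/n$ and sends their sum. Output \eqref{eq:Rhat}.
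\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:arb}
Assume (A2) and (A3) for the Hellinger distance of one observation, and let $\varepsilon\in(0,1)$ and $n\ge16$. The constants can be chosen so that Algorithm~\ref{alg:arb} uses at most $C\log\log n$ rounds and $C\log n$ bits per worker in each round, and for every allocation rule,
\[
P\{\TV(\hat R,R)>\varepsilon\}\le\varepsilon+P(\omega>c).
\]
\end{prop}

One possible allocation gives a single observation to each of $n$ workers. By \eqref{eq:rounds}, the order $\log\log n$ therefore cannot be improved with messages of polylogarithmic length.

\section{Examples}\label{sec:ex}
\subsection{Regular and Non-Regular Parametric Models}
Let $\Theta\subset\mathbb R^s$ be compact and convex with nonempty interior, and let $\Pi$ have a density bounded away from zero and infinity. Suppose that $h(P_\theta,P_{\theta'})$ lies between two constant multiples of $\|\theta-\theta'\|^\beta$. For i.i.d.\ blocks of comparable sizes, (A1)--(A3) then hold with $d=s/\beta$. Regular models have $\beta=1$. Densities with a moving jump, such as a uniform density with unknown endpoint, have $\beta=1/2$. Cusps and poles give other values \citep{IH}. In these non-regular cases $R$ is not asymptotically normal.

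For GFI, suppose that the suitably normalized Jacobian converges uniformly in probability to a positive continuous function $\pi$, as in Assumption (C2) of \citet{LHL}. Take $\Pi(d\theta)=\pi(\theta)d\theta$ and divide the Jacobian by $\pi$. Then \eqref{eq:omega} holds with $\omega\to0$ in probability. Alternatively, if $\log J(\bY,\cdot)$ is Lipschitz in $h$ with a constant that is $O_p(1)$, then $\omega=O_p(n^{-1/2})$ and $\pi$ need not be known.

\subsection{A Common Change Point}
Suppose that $K$ sensors record the same change in Gaussian noise. Here $\gamma_r=1/(2^r-1)$. By \eqref{eq:main}, each sensor must send about $K$ bits with one round, $K^{1/3}$ bits with two rounds and $K^{1/7}$ bits with three. These costs arise although the parameter is a single number, and they do not fall as the sensors collect more data. In particular, suppose that each sensor sends only $o(K)$ bits, describing for instance a sample from its subset posterior. Then no rule for combining these messages recovers $R$ for all $\theta_0$.

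\section{Conclusion and discussion}\label{sec:conc}
The worst-case communication cost of recovering a fiducial or posterior distribution is governed by the Hellinger dimension through the exponent \eqref{eq:gamma}. Likelihood evaluations alone attain this cost, up to $\log\log K$ factors. A doubly logarithmic number of rounds suffices for short messages, even when the subsets are chosen adversarially.

The lower bound concerns the hardest models of each dimension, and smooth models can be much cheaper. We treat a fixed accuracy $\varepsilon$ in a correctly specified model, and not the higher-order accuracy that \citet{LHL} study for fixed $K$. Our constants grow at least exponentially with $d$, and we make no claim about practical running time. For adversarial allocations we have found the order of the number of rounds, but the exact exponent for a fixed number of rounds remains open.

\appendix
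\section{Technical Details}
\subsection*{Assumptions}
The space $\Theta$ carries a pseudo-metric $\rho$, and the densities are jointly measurable. There are constants $d>0$, $A\ge1$ and $\kappa\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[(A1)] For all $k,\theta,\theta'$,
\[
1-\rho^2(\theta,\theta')\le\int\sqrt{f_k(\cdot;\theta)f_k(\cdot;\theta')}\le\exp\{-\kappa\rho^2(\theta,\theta')\}.
\]
\item[(A2)] For $0<s\le S$, a subset of a ball of radius $S$ with pairwise distances greater than $s$ has at most $A(S/s)^d$ points.
\item[(A3)] $0<\Pi(\Ball(\theta_0,2s))\le A\,\Pi(\Ball(\theta_0,s))<\infty$ for all $s>0$.
\end{enumerate}
For i.i.d.\ blocks with sizes between $\kappa m$ and $m$, (A1) holds automatically with $\rho=\sqrt m\,h$. It also allows the workers to have different designs, or dependence within blocks. If a maximizer or a normalizing constant in an algorithm fails to exist, an arbitrary choice is made. If $R$ is undefined we set $\TV(\hat R,R)=1$. Neither happens on the events used below.

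We use without comment that $\TV\le\sqrt2\,h$, and that $h^2$ is jointly convex, is subadditive over products and does not increase under mappings.

\subsection*{Proofs}
The first lemma is a standard robust testing bound; see \citet{Baraud} and \citet{Suresh} for tests of this type.

\begin{lemma}\label{lem:test}
Let $g,g_1,g_2$ be densities, $\psi=(g_1-g_2)/(g_1+g_2)$, $h=h(g_1,g_2)$ and $h(g,g_1)\le\delta$. Then $E_g\psi^2\le8h^2+4\delta^2$. If $h\ge16\delta$, then also $E_g\psi\ge h^2/2$.
\end{lemma}
\begin{proof}
Let $I=\int(g_1-g_2)^2/(g_1+g_2)$, so that $2h^2\le I\le4h^2$. We have $E_{g_1}\psi=I/2\ge h^2$ and $E_{g_1}\psi^2\le I$. The first claim follows from $g\le2g_1+2(\sqrt g-\sqrt{g_1})^2$ and $|\psi|\le1$. For any densities $g,g'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|E_g\psi-E_{g'}\psi|\le\sqrt2\,h(g,g')\big\{(E_g\psi^2)^{1/2}+(E_{g'}\psi^2)^{1/2}\big\}.
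\end{equation}
For $g'=g_1$ and $h\ge16\delta$, this is at most $5\sqrt2\,\delta h\le h^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:patch}]
Let $z(\theta)=\sqrt K\rho(\theta,\theta_0)$, $L(\theta)=\prod_kf_k(\bY_k;\theta)$ and $\Lambda(\theta)=L(\theta)/L(\theta_0)$. By (A1),
\begin{equation}\label{eq:basic}
E\Lambda(\theta)\le1,\qquad E|\Lambda(\theta)-\Lambda(\theta')|\le3\sqrt K\rho(\theta,\theta'),\qquad E\sqrt{\Lambda(\theta)}\le e^{-\kappa z(\theta)^2}.
\end{equation}
Rescale $\Pi$ so that $\Pi(z\le1)=1$. By (A3), $\Pi(z\le s)$ lies between positive constants depending only on $s$ and $A$, and grows at most polynomially in $s$.

\emph{The denominator.} Let $s_0=\varepsilon/60$. By \eqref{eq:basic}, $E\int_{z\le s_0}|\Lambda-1|\,d\Pi\le3s_0\Pi(z\le s_0)$. Hence, with probability at least $1-\varepsilon/10$,
\begin{equation}\label{eq:den}
\int_{z\le s_0}\Lambda\,d\Pi\ge\tfrac12\Pi(z\le s_0)\ge c_0,
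\end{equation}
where $c_0>0$ is a constant. Call a random variable \emph{small} if it exceeds $\varepsilon c_0/10$ with probability at most $\varepsilon/10$.

\emph{The tails.} This step follows the method of \citet[Chapter~I]{IH}. For $j\ge1$ let $S_j=\{j<z\le j+1\}$ and $\eta_j=e^{-\kappa j^2/(4d)}$. An $\eta_j/\sqrt K$-net of $S_j$ has at most $A(j+1)^de^{\kappa j^2/4}$ points. By \eqref{eq:basic} and Markov's inequality, two bounds hold outside an event of probability
\[
A(j+1)^de^{-\kappa j^2/4}+3\sqrt{\eta_j}.
\]
First, $\Lambda\le e^{-\kappa j^2}$ on the net. Second, the integral over $S_j$ of the absolute difference between $\Lambda$ and its value at a nearest net point is at most $\sqrt{\eta_j}\,\Pi(S_j)$. Together they give $\int_{S_j}\Lambda\,d\Pi\le(e^{-\kappa j^2}+\sqrt{\eta_j})\Pi(S_j)$. The exceptional probabilities are summable, and so are these bounds multiplied by $e^{j+2}$. So for a large constant $M_2$,
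\[
I_1=\int_{z>M_2}e^{1+z}\Lambda\,d\Pi
\]
is small. Put $M_1=M_2+D_1$ and $M_3=M_1+D_1$. Then $\{z\le M_2\}\subset U_b\subset\{z\le M_3\}$, and $\Pi(U_b)\le C$.

\emph{The grid.} The variable $I_2=\int_{U_b}|\Lambda(\theta)-\Lambda(a(\theta))|\,d\Pi$ has mean at most $3\eta\Pi(U_b)$. Fix $\eta\le1$ so that it is small. Then $|\cG_b|\le G=A(M_1/\eta)^d$.

\emph{The truncation.} Abbreviate $f_k(a)=f_k(\by_k;a)$ and put
\[
\tilde f_k(a)=\bar f_ke^{-v_{k,b}(a)}=\max\{f_k(a),e^{-H}\bar f_k\}.
\]
If $H\ge2$ and $f_k(a')>e^Hf_k(a)$, then $(\sqrt{f_k(a')}-\sqrt{f_k(a)})^2\ge f_k(a')/3$. Therefore
\[
0\le\tilde f_k(a)-f_k(a)\le3e^{-H}\sum_{a'\in\cG_b}\big(\sqrt{f_k(a')}-\sqrt{f_k(a)}\big)^2 .
\]
By (A1), the right side has integral at most $24GM_1^2e^{-H}/K$. So $\tilde\Lambda(a)=\prod_k\tilde f_k(a)/L(\theta_0)$ satisfies
\[
E|\tilde\Lambda(a)-\Lambda(a)|\le\prod_k\int\tilde f_k(a)-1\le\exp(24GM_1^2e^{-H})-1 .
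\]
Fix $H\ge2$ so that $I_3=\int_{U_b}|\tilde\Lambda(a(\theta))-\Lambda(a(\theta))|\,d\Pi$ is small.

\emph{The rounding and the Jacobian.} Fix $c\le1/3$ so that
\[
I_4=(e^c-1)\int_{U_b}\tilde\Lambda(a(\theta))\,d\Pi\qquad\text{and}\qquad I_5=(e^{c(1+M_3)}-1)\int_{U_b}\Lambda\,d\Pi
\]
are small. This is possible because both integrals have bounded means. The measures $R$ and $\hat R_b$ have $\Pi$-densities proportional to
\[
g(\theta)=\frac{J(\bY,\theta)}{J(\bY,\theta_0)}\Lambda(\theta),\qquad
\hat g(\theta)=1\{\theta\in U_b\}\,e^{-\hat V_b(a(\theta))}\frac{\prod_k\bar f_k}{L(\theta_0)} .
\]
With probability at least $1-\varepsilon$, \eqref{eq:den} holds and $I_1,\dots,I_5\le\varepsilon c_0/10$. On this event, if $\omega\le c$ and $|\hat V_b-V_b|\le c$, then
\[
\|g-\hat g\|_1\le I_1+\dots+I_5\le\varepsilon c_0/2,\qquad\|g\|_1\ge e^{-2c}c_0\ge c_0/2 .
\]
Hence $\TV(\hat R_b,R)\le\|g-\hat g\|_1/\|g\|_1\le\varepsilon$.

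Finally, $\min(H,t)\le(H+2)\tanh(t/2)$ for $t\ge0$. So $v_{k,b}(a)\le(H+2)\max_{a'}|\psi_k(a,a')|$, and Lemma~\ref{lem:test} gives $E\,v_{k,b}(a)^2\le C/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $a_j^*$ be a point of $\cN_j$ nearest to $\theta_0$. We take $\xi\le1$ and $M\ge1$. Note that
\begin{equation}\label{eq:Q}
\operatorname{Var}Q(x)\le\xi^2(K^{-1}+x^2),\qquad 4^{j_*}\le K,\qquad\delta_{j_*}\sqrt K<2M .
\end{equation}
We regard all roundings as drawn in advance, whether or not they are sent.

\emph{The pilot.} Let $\eta_0=\varepsilon/12$. The laws of $\bY_1$ under $\theta_0$ and $a_0^*$ differ by at most $\varepsilon/8$ in total variation. Under $a_0^*$, the event $f_1(\bY_1;a)\ge f_1(\bY_1;a_0^*)$ has probability at most $e^{-\kappa\rho^2(a,a_0^*)}$. By (A2), for a large constant $M_0$ these probabilities sum to at most $\varepsilon/8$ over the $a\in\cN_0$ with $\rho(a,a_0^*)>M_0-1$. So $\rho(b_0,\theta_0)\le M_0$ with probability at least $1-\varepsilon/4$. Put $D=\max\{D_0+1,M_0D_0\}$.

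\emph{The descent.} Suppose that $\rho(b_0,\theta_0)\le D\delta_0$ and that each $a_j^*$ wins all listed tests of level $j$ in which it takes part. We claim that $\rho(b_j,\theta_0)\le D\delta_j$ for all $j\le j_*$. If this holds for $j-1$, then $\rho(a_j^*,b_{j-1})\le(2D+1)\delta_j$, so $a_j^*$ is a child of $b_{j-1}$ and is eligible in step 2(c). Any child at distance at least $D_0\delta_j$ from $a_j^*$ loses to it. Hence $\rho(b_j,\theta_0)\le(D_0+1)\delta_j$, which proves the claim.

\emph{The errors of the tests.} Fix a test $\{a_j^*,a'\}$ with $j_{i-1}<j\le j_i$. For each $j$ there are at most $A(6D)^d$ such tests. Let $h_k$ be the Hellinger distance between the laws of $\bY_k$ under $a_j^*$ and $a'$. By (A1),
\[
h_k^2\ge1-e^{-\kappa D_0^2\delta_j^2}\ge\kappa D_0^2\delta_j^2/2\ge256\,\delta_j^2\ge1/K .
\]
By Lemma~\ref{lem:test} and \eqref{eq:Q}, $Q(\psi_k(a_j^*,a'))$ has mean at least $h_k^2/2$ and second moment at most $19h_k^2$. For a fixed set of $s_i$ workers, Chebyshev's inequality shows that $a_j^*$ fails to win with probability at most $76/\sum h_k^2\le1/(s_i\delta_j^2)$.

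Whether the test is listed, and where, depends on the data. However, given the data, the roundings and the earlier orderings, a listed test receives a uniformly random set of $s_i$ workers. So the probability that it is listed and not won by $a_j^*$ is at most the average of the failure probabilities over fixed sets. This is at most $1/(s_i\delta_j^2)$.

Now $1/s_i\le(1+2^{i-r}4^{\ell_i})/K$ and $K\delta_j^2\ge M^24^{j_*-j}$. The total failure probability is therefore at most
\[
\frac{A(6D)^d}{M^2}\Big(\sum_{j\le j_*}4^{j-j_*}+\sum_{i\le r}2^{i-r}\sum_{j\le j_i}4^{j-j_i}\Big)\le\frac{4A(6D)^d}{M^2}.
\]
Choose $M$ so that this is at most $\varepsilon/4$.

\emph{The output.} With probability at least $1-\varepsilon/2$, the point $b_{j_*}$ belongs to the nonrandom set $\cN_{j_*}\cap\Ball(\theta_0,D\delta_{j_*})$. By (A2), the size of this set is at most a constant $N_0$. Apply Proposition~\ref{prop:patch} to each of its points, with $D_1=2DM$ and with $\varepsilon/(4N_0)$ in place of $\varepsilon$. For these points, \eqref{eq:Q} gives
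\[
E\{\hat V_b(a)-V_b(a)\}^2\le\xi^2\Big\{1+\sum_kE\,v_{k,b}(a)^2\Big\}\le C\xi^2 .
\]
For a small constant $\xi$, all these errors are at most $c$ with probability at least $1-\varepsilon/4$. This proves the accuracy claim.

\emph{The number of bits.} All descendants of $b_{j_{i-1}}$ lie within $3D\delta_{j_{i-1}}$ of it. By (A2), at most $C2^{d(j-j_{i-1})}$ of them have level $j$. So round $i$ has at most $C2^{d(\ell_{i-1}-\ell_i)}$ tests. If $\ell_i=j_*$ it has none. Otherwise $\ell_i>t_i-1$ and $\ell_{i-1}\le t_{i-1}$. From \eqref{eq:sched},
\[
d\,t_{i-1}-(d+2)t_i=2j_*\gamma_r+d-2(r-i).
\]
Since $s_i/K\le2^{r-i+1}4^{-\ell_i}$, the number of tests per worker is at most
\[
1+C2^{d\ell_{i-1}-(d+2)\ell_i+r-i}\le1+C4^{j_*\gamma_r}2^{-(r-i)}\le1+CK^{\gamma_r}2^{-(r-i)} .
\]
In round $r$ each worker sends at most $C2^{dt_{r-1}}\le CK^{\gamma_r}$ further values. The total is at most $r+CK^{\gamma_r}$ values. Each is a rounding of a number in $[-H,H]$, so it is one of $C\log K$ grid points and takes $C\log\log K$ bits.
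\end{proof}

We turn to the lower bound. In both models there is a constant $C_0\ge1$ such that
\begin{align}
\|\mu_\theta-\mu_{[\theta]_j}\|&\le C_02^{-j/d},\label{eq:G1}\\
\|\mu_\theta-\mu_{\theta'}\|&\ge(|\theta-\theta'|/2)^{1/d},\label{eq:G2}\\
\langle\mu_\theta-\mu_{[\theta]_j},\mu_{\theta'}\rangle&=0\quad\text{whenever }\theta'\le[\theta]_j.\label{eq:G3}
\end{align}
For the change point model these are immediate. For the tree model, \eqref{eq:G1} is a geometric sum. If $\theta$ and $\theta'$ first differ in digit $j$, then $|\theta-\theta'|\le2^{1-j}$ and one coordinate of $\mu_\theta-\mu_{\theta'}$ is $\pm2^{-j/d}$. This gives \eqref{eq:G2}. For \eqref{eq:G3}, the first vector involves only $e_x$ with $x>[\theta]_j$, and the second only $e_x$ with $x\le\theta'$.

Put $\nu_\theta=\sqrt m\,\mu_\theta$ and $\sigma_j=\sqrt m\,2^{-j/d}$. With $\rho(\theta,\theta')=\|\nu_\theta-\nu_{\theta'}\|/\sqrt8$, the integral in (A1) equals $e^{-\rho^2}$, so (A1) holds with $\kappa=1$. By \eqref{eq:G1} and \eqref{eq:G2}, every ball of radius $s$ has measure between two constant multiples of $\min\{1,(s/\sqrt m)^d\}$. This gives (A3), and (A2) follows by comparing volumes. For $m=1$ the distance $\rho$ is comparable to $h$, so the assumptions of Proposition~\ref{prop:arb} hold as well.

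The normalized sum of a worker's observations is sufficient. The residuals are independent of it and can be treated as private random numbers. We may thus assume that a block is one observation of $\nu_\theta$ in standard white noise. Call its law $G_\theta$. These laws are mutually absolutely continuous.

We need two standard facts \citep[Theorem~5.5 and Lemma~4.18]{BLM}. If $F$ is an $L$-Lipschitz function of a standard normal vector with law $P$, then for all real $t$ and all laws $P'$,
\begin{equation}\label{eq:gauss}
E_Pe^{t(F-E_PF)}\le e^{t^2L^2/2},\qquad(E_{P'}F-E_PF)^2\le2L^2\,\mathrm{KL}(P'\|P).
\end{equation}

\begin{lemma}\label{lem:one}
Let $j\le j'$, $C_0\sigma_j\le1$ and $N=2^{j'-j}$. Let $u\in[0,1)$ be a multiple of $2^{-j}$, let $v_l=u+(l-1)2^{-j'}$, and let $x_l\in[v_l,v_{l+1})$ for $l=1,\dots,N$. Let $Z$ be a function of one block with at most $2^B$ values, $B\ge1$, and let $G^Z_\theta$ be its law. Then
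\[
\sum_{l=1}^Nh^2(G^Z_{x_l},G^Z_{v_l})\le C\sigma_{j'}^2B,
\]
where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
All expectations are under $G_u$. Let $W$ be the white noise under $G_u$, and put
\[
\Lambda_l=\frac{dG_{v_l}}{dG_u}=\exp\{W(\nu_{v_l}-\nu_u)-\|\nu_{v_l}-\nu_u\|^2/2\},\qquad\Lambda_l^*=\max_{l'\le l}\Lambda_{l'} .
\]
We first show that $E\Lambda_N^*\le C$. Write $\nu_{v_l}-\nu_u$ as the sum over $j<i\le j'$ of $\nu_{[v_l]_i}-\nu_{[v_l]_{i-1}}$. As $l$ varies, the $i$th term takes at most $2^{i-j}$ values, each of norm at most $C_0\sigma_{i-1}$. Hence
\[
E\max_lW(\nu_{v_l}-\nu_u)\le\sum_{i>j}C_0\sigma_{i-1}\sqrt{2(i-j)\log2}\le C .
\]
Since $\|\nu_{v_l}-\nu_u\|\le1$, the first part of \eqref{eq:gauss} gives $E\Lambda_N^*\le C$.

Let $\cF_l$ be generated by $\{W(\nu_\theta):\theta\le v_l\}$, and let $\cF_l'$ be generated by $\cF_l$ and $Z$. Put $g_l=\nu_{x_l}-\nu_{v_l}$ and $\sigma=C_0\sigma_{j'}$, so that $\|g_l\|\le\sigma\le1$. The variable $\Lambda^*_l$ is $\cF_l$-measurable, and so is $\Lambda_l$. The variable $W(g_l)$ is $\cF_{l+1}$-measurable and, by \eqref{eq:G3}, independent of $\cF_l$. Also by \eqref{eq:G3}, $dG_{x_l}/dG_u=\Lambda_lX_l$ with $X_l=\exp\{W(g_l)-\|g_l\|^2/2\}$. Restricting both laws to $\cF_l'$ gives
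\[
h^2(G^Z_{x_l},G^Z_{v_l})\le\tfrac12E\Big[\Lambda_l\big(\sqrt{E[X_l|\cF_l']}-1\big)^2\Big].
\]

Split $X_l$ into $X_l'=\min(X_l,e)$ and $X_l''=X_l-X_l'$. The first part is an $e\sigma$-Lipschitz function of a standard normal variable. The second satisfies
\[
EX_l''\le P\{N(\|g_l\|^2/2,\|g_l\|^2)>1\}\le e^{-1/(8\sigma^2)}.
\]
Write $E[X_l|\cF_l']-1=a_l+b_l$, where $a_l=E[X_l'|\cF_l']-EX_l'$ and $b_l=E[X_l''|\cF_l']-EX_l''$. Because $(\sqrt x-1)^2\le\min\{|x-1|,(x-1)^2\}$, the square in the bound for $h^2$ is at most $4a_l^2+2|b_l|$. Moreover $E[|b_l|\,|\,\cF_l]\le2e^{-1/(8\sigma^2)}$.

Let $H_l\in[0,B]$ be the entropy of the conditional law of $Z$ given $\cF_l$. Apply the second part of \eqref{eq:gauss} to the conditional law of $W(g_l)$ given $\cF_l'$, and average over $Z$ given $\cF_l$. The averaged divergence is the mutual information between $W(g_l)$ and $Z$ under the conditional law given $\cF_l$. As $W(g_l)$ is $\cF_{l+1}$-measurable, this information is at most $H_l-E[H_{l+1}|\cF_l]$. Thus
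\[
E[a_l^2|\cF_l]\le2e^2\sigma^2\big(H_l-E[H_{l+1}|\cF_l]\big).
\]
The right side is nonnegative, so we may replace the weight $\Lambda_l$ by $\Lambda_l^*$. This yields
\[
\sum_lh^2(G^Z_{x_l},G^Z_{v_l})\le4e^2\sigma^2E\sum_l\Lambda_l^*(H_l-H_{l+1})+2Ne^{-1/(8\sigma^2)} .
\]
Summation by parts, with $\Lambda_0^*=0$, gives
\[
\sum_l\Lambda_l^*(H_l-H_{l+1})\le\sum_l(\Lambda_l^*-\Lambda_{l-1}^*)H_l\le B\Lambda_N^* .
\]
Finally $N=(\sigma_j/\sigma_{j'})^d\le\sigma^{-d}$, and $\sigma^{-d}e^{-1/(8\sigma^2)}\le C\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The levels $j_i$ in this proof are unrelated to those in \eqref{eq:sched}. Let $\tau=\varepsilon/3$, and let $j_0$ be the least $j\ge0$ with $C_0\sigma_j\le\tau$. Since $\sigma_0\ge1$, we have $\sigma_{j_0}\ge c$. Draw $\theta$ uniformly from $[0,2^{-j_0})$.

\emph{Reductions.} By \eqref{eq:G1}, $\TV(G_\theta,G_0)\le\|\nu_\theta-\nu_0\|\le\tau$. Replace the block of worker~1 by a draw from $G_0$. This changes every probability by at most $\tau$, and that block can now be counted among the public random numbers. Fix all random numbers. The bounds below do not depend on their values, so we can average over them at the end. We are left with a deterministic protocol that has no pilot and at most $K$ workers with data.

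Let $T_i$ be the list of messages in rounds $1,\dots,i$, and let $P^i_x$ be its law under the parameter $x$. Each message depends only on the sender's block and the earlier messages. So $\{T_i=t\}$ is a product set $\prod_kE_k(t)$, and
\[
P_x^i(t)=\prod_kG_x(E_k(t)).
\]
The same is true of a list that stops in the middle of a round. We discard lists of probability zero. Given $T_{i-1}=t$, the messages of round $i$ are independent. The conditional law $Q_{k,x}(\cdot|t)$ of the $k$th message depends only on $t$ and on the parameter $x$ of the $k$th block.

Let $j_0\le j_1\le\dots\le j_r$ be levels to be chosen below. With $[\theta]_\infty=\theta$, put
\[
\lambda_i=K\sigma_{j_i}^2,\qquad\Delta_i=\sup_{j_i\le j\le\infty}E\,\TV\big(P^i_{[\theta]_j},P^i_{[\theta]_{j_i}}\big),
\]
where $E$ averages over $\theta$. Then $\Delta_0=0$. We claim that, for a constant $C_3\ge1$,
\begin{equation}\label{eq:rec}
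\Delta_i\le5\sum_{s<i}2^{i-s}\Delta_s+C_3\Big\{B\lambda_i\,(\lambda_i/\lambda_{i-1})^{d/2}\Big\}^{1/2}.
\end{equation}

\emph{Decomposition.} Fix $j\ge j_i$, and write $x=[\theta]_j$, $v=[\theta]_{j_i}$ and $u=[\theta]_{j_{i-1}}$. Call a value $t$ of $T_{i-1}$ \emph{good} if $G_u(E_k(t))\le e^3G_v(E_k(t))$ for all $k$. In both $P^i_x$ and $P^i_v$, replace the law of $T_{i-1}$ by $P_u^{i-1}$ and keep the conditional law of round $i$. The triangle inequality and Jensen's inequality give
\begin{equation}\label{eq:dec}
\begin{split}
\TV(P_x^i,P_v^i)\le{}&\TV(P_x^{i-1},P_u^{i-1})+\TV(P_v^{i-1},P_u^{i-1})\\
&+P_u^{i-1}(\text{not good})+\Big(2\sum_kS_k\Big)^{1/2},
\end{split}
\end{equation}
where
\[
S_k=\sum_{t\text{ good}}P_u^{i-1}(t)\,h^2\big(Q_{k,x}(\cdot|t),Q_{k,v}(\cdot|t)\big).
\]
Each of the first two terms of \eqref{eq:dec} has mean at most $\Delta_{i-1}$.

\emph{The third term.} Reveal the messages one at a time, round by round. Under the parameter $u$, the likelihood ratio of $v$ to $u$ for the revealed messages is a martingale with mean one. Let $1\le s<i$ and $\tau_s=2^{s-i}\le1/2$. By Doob's inequality, the martingale leaves $[1-\tau_s,1+\tau_s]$ by the end of round $s$ with probability at most $2\TV(P_v^s,P_u^s)/\tau_s$.

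Suppose that this happens for no $s<i$. When a message of worker $k$ is revealed, only the $k$th factor of the likelihood ratio changes. So in round $s$ that factor is multiplied by at least $(1-\tau_s)/(1+\tau_s)\ge e^{-3\tau_s}$. Since $\sum_s\tau_s\le1$, the list $T_{i-1}$ is good. Both $u$ and $v$ are truncations of $\theta$ at levels at least $j_s$, so $E\,\TV(P_v^s,P_u^s)\le2\Delta_s$. The third term of \eqref{eq:dec} therefore has mean at most $4\sum_{s<i}2^{i-s}\Delta_s$.

\emph{The last term.} Let $Z_k$ consist of $T_{i-1}$ and the message of worker $k$ in round $i$. Let $P^{k,x}$ be the law of $Z_k$ when block $k$ has parameter $x$ and all other blocks have parameter $u$. For good $t$ we have $P_u^{i-1}(t)\le e^3P^{k,v}(T_{i-1}=t)$.

Any two joint laws $P,P'$ of a pair with first coordinate $t$ satisfy
\[
\sum_tP(t)\,h^2\big(P(\cdot|t),P'(\cdot|t)\big)\le4h^2(P,P').
\]
Indeed, the left side is $h^2(P,P'')$, where $P''$ has the first marginal of $P$ and the conditional laws of $P'$. The distance $h(P'',P')$ equals the distance between the first marginals, which is at most $h(P,P')$, and the triangle inequality gives the bound. Hence $S_k\le4e^3h^2(P^{k,x},P^{k,v})$.

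Now condition on $u$ and on $x-v$. Then $v$ is uniform over $N=2^{j_i-j_{i-1}}=(\lambda_{i-1}/\lambda_i)^{d/2}$ points. Under $P^{k,x}$ and $P^{k,v}$ the other blocks have the same law, and it does not depend on $v$. For fixed values of those blocks, $Z_k$ is determined by the bits that worker $k$ has sent. It is thus a function of $\bY_k$ with at most $2^B$ values. Convexity of $h^2$ and Lemma~\ref{lem:one} give $ES_k\le C\sigma_{j_i}^2B/N$. Summing over $k$ and using Jensen's inequality proves \eqref{eq:rec}.

\emph{Choice of the levels.} For $i=1,\dots,r$, let $j_i$ be the least integer $j_i\ge j_{i-1}$ for which the last term of \eqref{eq:rec} is at most $\tau32^{i-r}/2$. Since $5\sum_{l\ge1}(2/32)^l=1/3$, induction gives $\Delta_i\le\tau32^{i-r}$. In particular $\Delta_r\le\tau$.

If $\lambda_{i-1}\ge1$, the choice $j_i=j_{i-1}$ is not admissible, because $B\ge1$. Minimality of $j_i$ then gives
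\begin{equation}\label{eq:step}
\log\lambda_i\ge\alpha\log\lambda_{i-1}-(1-\alpha)\log B-C(1+r-i).
\end{equation}
Put $\varphi_i=\alpha^i\log K-(1-\alpha^i)\log B$. Then $\varphi_i=\alpha\varphi_{i-1}-(1-\alpha)\log B$, $\varphi_r=\log\Psi$ and $\log\lambda_0\ge\varphi_0-C$. As long as $\lambda_0,\dots,\lambda_{i-1}\ge1$, iterating \eqref{eq:step} gives
\[
\log\lambda_i\ge\varphi_i-C\sum_{s=0}^i\alpha^{i-s}(1+r-s)\ge\varphi_i-C_4(1+r-i)
\]
for a constant $C_4$. Also $\varphi_i\ge\alpha^{-(r-i)}\log\Psi$. If $\Psi$ exceeds a large constant, this is at least $C_4(1+r-i)$ for all $i\le r$. By induction, every $\lambda_i$ is at least one, and $\lambda_r\ge e^{-C_4}\Psi$. Therefore
\[
2^{-j_r}=(\lambda_r/n)^{d/2}\ge c(\Psi/n)^{d/2}.
\]

\emph{Conclusion.} Generating the messages from $[\theta]_{j_r}$ in place of $\theta$ changes probabilities by at most $\Delta_r\le\tau$. After this change, given $[\theta]_{j_r}$ and the messages, $\theta$ is uniform on an interval of length $2^{-j_r}$. So the original protocol satisfies, for every $s>0$,
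\[
E\,\hat R([\theta-s,\theta+s])\le2\tau+2s\,2^{j_r}.
\]
Take $s=\tau2^{-j_r}/2$. The average over $\theta$ is then at most $\varepsilon$, so the same bound holds at some $\theta_0$. This proves (a).

For (b), apply Proposition~\ref{prop:patch} with $b=\theta_0$, $\hat V_b=V_b$ and $\varepsilon/4$ in place of $\varepsilon$. With \eqref{eq:G2}, it shows that $E_{\theta_0}R\{|\theta-\theta_0|\le Cn^{-d/2}\}\ge1-\varepsilon/2$ for every $\theta_0$. If $B\le c'K^{\gamma_r}$ with $c'<1$, then
\[
\Psi=(K^{\gamma_r}/B)^{1-\alpha^r}\ge(1/c')^{1-\alpha}.
\]
For a small constant $c'$, part (a) with $\varepsilon/2$ gives a $\theta_0$ at which $\hat R$ has expected mass at most $\varepsilon/2$ on the same interval. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arb}]
Each observation is rounded separately and the sums are exact. So the totals received by the main node, and hence its output, do not depend on the allocation. Given the labels, the groups with different labels are independent i.i.d.\ samples.

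\emph{One round.} Condition on the labels and on the results of earlier rounds. Write $w=w_{i-1}$, $\delta=w_i$, $q=q_i$ and $t=q^{-C_1}$. We take $x_*$ so large that $q\ge2$. Suppose that $\theta_0\in\Ball(b,w)$ and that the number $n'$ of observations with label $i$ satisfies $n'w^2\ge q^{C_2}$. We show that the new point is within $\delta$ of $\theta_0$ with probability at least $1-3/q$.

By (A2), $N\le Cq^{2d}$. Let $\Phi(\theta)=E_\theta\phi$. By Lemma~\ref{lem:test}, each coordinate of $\phi$ has second moment at most $48w^2$ under any $\theta\in\Ball(b,w)$. So \eqref{eq:cs} gives
\begin{equation}\label{eq:lip}
\|\Phi(\theta)-\Phi(\theta')\|\le20\sqrt N\,w\,\rho(\theta,\theta')\qquad\text{on }\Ball(b,w).
\end{equation}
Call $\theta\in\Ball(b,w)$ \emph{far} if $\rho(\theta,\theta_0)>\delta$. For such $\theta$, let $a$ and $a'$ be net points within $\delta/18$ of $\theta_0$ and $\theta$. Then $\rho(a,a')\ge16\delta/18$. Applying Lemma~\ref{lem:test} to $\psi(a,a')$ under $\theta_0$, and to $\psi(a',a)$ under $\theta$, gives
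\[
\|\Phi(\theta)-\Phi(\theta_0)\|\ge\rho^2(a,a')\ge\delta^2/2 .
\]

The Frobenius norm of $\Gamma$ is at most $\sqrt{pNq}$, except with probability $1/q$. For a fixed vector $y\ne0$ we have $P(\|\Gamma y\|\le t\|y\|)\le t^p$. Take a $\zeta$-net of the far points, with $\zeta=t\delta^2/(80\sqrt{pq}\,Nw)$. Since $p\ge d+1$, the probability that some point $\theta$ of this net has $\|\Gamma\{\Phi(\theta)-\Phi(\theta_0)\}\|\le t\delta^2/2$ is at most
\[
A(w/\zeta)^dt^p\le A(80\sqrt{pq}\,Nq^2)^d\,t .
\]
Choose $C_1$ so that this is at most $1/q$ for all $q\ge2$. Outside these two events, \eqref{eq:lip} yields
\begin{equation}\label{eq:sep}
\|\Gamma\{\Phi(\theta)-\Phi(\theta_0)\}\|\ge t\delta^2/4\qquad\text{for every far }\theta .
\end{equation}

By Markov's inequality, the average of $\phi$ over the $n'$ observations is within $(48Nw^2q/n')^{1/2}$ of $\Phi(\theta_0)$, except with probability $1/q$. Including the rounding error,
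\[
\|\bar S-\Gamma\Phi(\theta_0)\|\le\frac{7\sqrt p\,Nqw}{\sqrt{n'}}+\frac{\sqrt p}{n}\le\frac{t\delta^2}{20}.
\]
The last inequality holds for a large constant $C_2\ge1$, because $nw^2\ge n'w^2\ge q^{C_2}$ and $\delta=w/q$. By continuity of $\Phi$, step 2(c) finds a point. By \eqref{eq:sep}, that point is not far.

\emph{All rounds.} Clearly $i_*\le C\log\log n$. Read backwards, the numbers $x_{i_*-1},x_{i_*-2},\dots$ exceed $x_*,x_*^g,x_*^{g^2},\dots$, where $g=\{1-1/(2C_2)\}^{-1}>1$. Hence $\sum_ix_{i-1}^{-1/2}$ and $\sum_i1/q_i$ can be made arbitrarily small by the choice of $x_*\ge16$. In particular the label probabilities sum to less than one.

By Chebyshev's inequality, $n'\ge nx_{i-1}^{-1/2}/2$ except with probability $4x_{i-1}^{-1/2}$. In that case $n'w_{i-1}^2\ge x_{i-1}^{1/2}/2\ge q_i^{C_2}$, as required above. The first ball is all of $\Theta$, because $w_0=1$. So for a large constant $x_*$, step 2 ends with $\rho(b,\theta_0)\le\sqrt{x_*/n}$ with probability at least $1-\varepsilon/2$.

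After the move in step 3, $b$ then lies in a nonrandom subset of $\Ball(\theta_0,(\sqrt{x_*}+1)/\sqrt n)$ with at most a constant number $N_0$ of points. Assumption (A1) holds for single observations with $\kappa=1$. Apply Proposition~\ref{prop:patch} to each of these points, with $n$ blocks and accuracy $\varepsilon/(2N_0)$, and use its constant $c$ in step 3. The total rounding error is at most $c$, and the accuracy claim follows.

Every number sent is an integer multiple of $1/n$ or of $c/n$, and has absolute value at most $n^C$. Each worker sends a bounded number of them in each round. This takes $C\log n$ bits.
\end{proof}

\end{document}
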